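# Collapsing Loadings and the Exact Rate of Sparse Approximate Factor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse approximate factor (SAF) estimator of Daniele, Pohlmeier and Zagidullina penalizes the $l_1$-norm of the loadings in a Gaussian likelihood with unit factor variances, and then estimates the factor variances again. We ask what this second estimate corrects and how accurate the outcome can be. Suppose that $s$ of $N$ series, observed for $T$ periods, load on the factors. We prove that, over a wide range, a penalty $\mu$ multiplies the loadings by a factor of order $(\mu s)^{-1/3}$, and that the second estimate undoes this collapse. Under the best choice of $\mu$, the worst-case relative Frobenius error of the covariance matrix of the common component has the exact order
$$\sqrt{\frac{\log(eN/s)}{T}}+\frac1s+\Big(\frac{N}{sT^2}\Big)^{1/3},$$
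as long as this quantity is small. If $N/(sT^2)$ is large, no choice of $\mu$ is consistent. Squaring the penalty removes the last term and yields the minimax rate.

## 1 Introduction

Factor models are a standard way of estimating covariance matrices when the number of series $N$ is comparable to, or larger than, the sample size $T$. In economic and financial data, many factors affect only a subset of the series. This suggests penalizing the loadings, and experience with the lasso suggests that $N$ should then be allowed to grow almost exponentially in $T$.

The $l_1$-penalized factor likelihood was studied by Choi, Zou and Oehlert (2010) and Hirose and Yamamoto (2015). Liu, Wallin, Chen and Moustaki (2023) show that, for a fixed data set, such estimators approach a rotation of the unpenalized solution as the penalty vanishes. Daniele, Pohlmeier and Zagidullina (2019), henceforth DPZ, use the penalized likelihood to construct the SAF covariance estimator. For factors of strength $s=N^\beta$ with $\beta\ge1/2$, they state that the loadings are consistent whenever $\log N=o(T)$ and the penalty $\mu$ tends to zero. Poignard and Terada (2025) treat folded-concave penalties and obtain solutions with a Frobenius error bound of order $N\sqrt{s\log N/T}$, plus a bias term.

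Other estimators provide benchmarks. Principal components tolerate weak factors if $N=o(sT)$ (Bai and Ng, 2023). Uematsu and Yamagata (2023) analyze penalized least squares with normalized factors, and Cai, Ma and Wu (2015) derive minimax rates for sparse spiked covariance matrices.

Our starting point is a particular feature of the SAF estimator. Its likelihood fixes the covariance matrix of the factors at $I_r$, but its final formula uses the sample covariance matrix $S_{\hat F}$ of the estimated factors. The proofs in DPZ treat the two as interchangeable. We ask whether they are and, if not, what accuracy remains after $S_{\hat F}$ has done its work. The answer has three parts.

First, the two are far from interchangeable. The loadings shrink by a factor of order $(\mu s)^{-1/3}$, and $S_{\hat F}$ grows like $(\mu s)^{2/3}$ to compensate. This gives a counterexample to Theorem 3.1 of DPZ. It also explains how their covariance estimator can work nevertheless, even for $\beta<1/2$.

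Second, the shrinkage weakens the penalty, and $S_{\hat F}$ cannot repair that. We obtain matching upper and lower bounds for the error under the best tuning. For loadings of dispersed size, consistency is achievable if and only if $N=o(sT^2)$. Relative to principal components, the penalty therefore gains exactly one power of $T$.

Third, this barrier disappears when the penalty is squared.

Some of the ideas have precedents. Mosley, Chan and Gibberd (2023) discuss scale invariance in penalized dynamic factor models. Ma and Liu (2022) show that diffuse priors can inflate the posterior loadings while preserving their directions. Optimizing out the scale of a matrix factorization, and penalizing squared $l_1$-norms, both appear in Bach, Mairal and Ponce (2008). The same rescaling produces the exponent $2/3$ in Fan, Ding, Chen and Udell (2019). To our knowledge, the cube-root law, the exact rate and the barrier for the penalized factor likelihood are new.

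Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $|A|_1=\sum_{i,j}|a_{ij}|$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Further, $\pi_{\min}(A)$ is the smallest eigenvalue and $\sigma_r(A)$ is the $r$-th largest singular value. The positive constants $c$ and $C$ may change between occurrences. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large. Finally, $x\asymp y$ means $cy\le x\le Cy$.

## 2 Factor Model Based Covariance Estimation

### 2.1 The Approximate Factor Model

We observe the $N\times T$ matrix
$$X=\Lambda_0F'+U,$$
where $\Lambda_0$ is $N\times r$ with rows $\lambda_{0i}'$ and $F$ is $T\times r$. The number of factors $r$ is fixed and known. We also fix a constant $b\ge4r^2$.

**Assumption 2.1 (Weak and sparse factors).** The matrix $\Lambda_0$ has at most $s\le N$ non-zero rows, its entries are bounded by $b$ in absolute value, and $\pi_{\min}(\Lambda_0'\Lambda_0)\ge s/b$.

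For $s=N^\beta$, this is the weak factor condition of DPZ, with the weakness caused by zero loadings. The supports of the columns may overlap arbitrarily.

### 2.2 The Sparse Approximate Factor Estimator

Let $S_x=XX'/T$ and
$$\mathcal L(\Lambda,\Phi)=\log\det(\Lambda\Lambda'+\Phi)+\operatorname{tr}\big[S_x(\Lambda\Lambda'+\Phi)^{-1}\big].$$
For $\mu\ge0$, the SAF estimator $(\hat\Lambda,\hat\Phi)$ is any global minimizer of
$$\mathcal L(\Lambda,\Phi)+\mu|\Lambda|_1 \tag{1}$$
over $\Lambda\in\mathbb R^{N\times r}$ and diagonal $\Phi$ with entries in $[1/b,b]$. Bounds on $\Phi$ are customary (Bai and Li, 2012) and are also used in the proofs of DPZ. They ensure that a minimizer exists.

The factors are estimated by generalized least squares, which leads to
$$\hat F=X'\hat\Phi^{-1}\hat\Lambda(\hat\Lambda'\hat\Phi^{-1}\hat\Lambda)^{+},\qquad S_{\hat F}=\hat F'\hat F/T,\qquad \hat K=\hat\Lambda S_{\hat F}\hat\Lambda', \tag{2}$$
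where $^+$ denotes the Moore–Penrose inverse. DPZ complete their estimator by adding a thresholded residual covariance matrix to $\hat K$. We study $\hat K$, which estimates $K_0=\Lambda_0\Lambda_0'$. Since $\|K_0\|_F\asymp s$, its relative error is
$$\mathcal R(\mu)=\|\hat K-K_0\|_F/s .$$
For any other pair $(\Lambda,\Phi)$, we define $K$ and $\mathcal R$ by the same formulas.

### 2.3 The Role of the Scale

An informal calculation motivates the results. Take $r=1$ and $\Phi=I$, and ignore the logarithmic term. Then (1) is the minimum over $w\in\mathbb R^T$ of
$$\|X-\lambda w'\|_F^2/T+\|w\|^2/T+\mu|\lambda|_1 .$$
Write $\lambda=dv$ and $w=f/d$ with $\|f\|^2=T$. The fit does not depend on $d$, and
$$\min_{d>0}\big(d^{-2}+\mu d|v|_1\big)=3(\mu|v|_1/2)^{2/3}.$$
The effective penalty is thus the group bridge penalty of Huang, Ma, Xie and Zhang (2009), which is concave in $|v|_1$. Fitting noise in all $N$ loadings gains about $N/T$ and costs about $(\mu N/\sqrt T)^{2/3}$. To prevent this, $\mu$ must be at least of order $\sqrt N/T$, and a penalty of that size biases the true loadings.

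## 3 Large Sample Properties

**Assumption 3.1 (Data generating process).**

(i) $\mathbb E\|F'F/T-I_r\|^2\le b/T$.

(ii) $U$ is independent of $F$, and $\operatorname{vec}(U)$ is a centered Gaussian vector whose covariance matrix has eigenvalues in $[1/b,b]$.

Condition (i) allows dependent, non-Gaussian factors. Condition (ii) allows heteroskedasticity as well as serial and cross-sectional correlation. The next assumption is used only where it is named.

**Assumption 3.2 (Dispersed loadings).** There is $a>0$ such that, for every $A\in\mathbb R^{r\times r}$, at least $as$ indices $i$ satisfy $\|\lambda_{0i}\|\ge a$ and $\|A'\lambda_{0i}\|_\infty\notin[1/(2b),2b]$.

This excludes loadings of nearly equal size, for which soft-thresholding can act as a mere rescaling. It holds if the non-zero rows are $\lfloor s/(2r)\rfloor$ copies each of the unit vectors $e_k$ and of $e_k/(5b^2)$, for $k\le r$. By a uniform law of large numbers, it also holds with probability tending to one for $s$ independent rows that are uniform on $[-1,1]^r$.

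The results involve two rates and two transformations of the penalty:
$$\rho=\sqrt{\frac{\log(eN/s)}T}+\frac1s,\qquad \kappa=\Big(\frac N{sT^2}\Big)^{1/3},\qquad \tau=\Big(\frac{\mu^2}s\Big)^{1/3},\qquad \omega=(\mu s)^{1/3}.$$
Here $\tau$ is the effective threshold and $1/\omega$ is the shrinkage factor.

Fix $\delta\in(0,1)$ and let $s,T\ge C$. Apart from Proposition 3.2, all results hold on one event of probability at least $1-\delta$, simultaneously for all tuning parameters and all minimizers. They therefore cover data-driven tuning. The constants depend only on $r$, $b$, $\delta$ and, where relevant, $a$.

### 3.1 The Factor Loadings Estimator

**Theorem 3.1 (Cube-root law).** Let Assumptions 2.1 and 3.1 hold, and let $C(\rho+\kappa)\le\tau\le c$.

(i) We have $\hat\Lambda=(\Lambda_0+E)H$, where all singular values of the $r\times r$ matrix $H$ are of order $1/\omega$, and
$$\frac{\|E\|_F}{\sqrt s}\le C\tau,\qquad \|HS_{\hat F}H'-I_r\|\le C\tau,\qquad \frac{\|\hat FH'-F\|_F^2}T\le C\Big(\tau^2+\frac1s\Big).$$

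(ii) We have $\mathcal J(H)\le\min\mathcal J+C\tau\omega^2$, where, for invertible $H$,
$$\mathcal J(H)=\log\det(HH')+\|H^{-1}\|_F^2+\mu|\Lambda_0H|_1 .$$

(iii) Suppose that each row of $\Lambda_0$ has at most one non-zero entry. Let $a_k$ be the $l_1$-norm of the $k$-th column, and let $d_k>0$ solve
$$d_k^2+\tfrac12\mu a_kd_k^3=1 .$$
Then $\|H-\operatorname{diag}(d_1,\dots,d_r)P\|\le C\sqrt\tau/\omega$ for a signed permutation matrix $P$.

The proof is in Section S.2. As an example, take $r=1$, $s=N=T$ and all loadings equal to $2^{-1/2}$. Let the factors be i.i.d. $N(0,1)$, let the errors be i.i.d. $N(0,1/2)$, and set $\mu=T^{-1/5}$. Then $\tau=T^{-7/15}$, the theorem applies, and
$$N^{-1}\|\hat\Lambda-\Lambda_0\|_F^2\overset p\to\tfrac12,\qquad\text{although}\qquad \mathcal R(\mu)\overset p\to0 .$$
Theorem 3.1 of DPZ asserts that the first limit is zero. Its proof takes for granted that the eigenvalues of $\hat\Lambda'\hat\Lambda$ are of order $N^\beta$, and this is what fails.

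The collapse is not confined to global minimizers. Given $\Phi$, call $\Lambda$ *$\mu$-stationary* if $-\nabla_\Lambda\mathcal L\in\mu\,\partial|\Lambda|_1$.

**Proposition 3.1 (Shrinkage of accurate solutions).** Under Assumptions 2.1 and 3.1, every $\mu$-stationary point with $\mathcal R\le c$ satisfies
$$\tau\big(1+\pi_{\min}(\Lambda'\Lambda)\big)\le C .$$

Since $1/\tau=s/\omega^2$, an accurate solution can have loadings of the correct size only if $\mu s\le C$.

### 3.2 The Covariance Matrix of the Common Component

**Theorem 3.2 (Error along the regularization path).** Let Assumptions 2.1 and 3.1 hold.

(i) If $C(\rho+\kappa)\le\tau\le c$, then $\mathcal R(\mu)\le C\tau$.

(ii) If Assumption 3.2 holds and $\tau\ge C\rho$, then $\mathcal R(\mu)\ge c\min(\tau,1)$.

(iii) If $N\ge C(s\sqrt T+T)$ and $\tau\le c\kappa$, then $\mathcal R(\mu)\ge c\min\big(\sqrt{N/(sT)},1\big)$.

The proof is in Section S.3. Note that $\tau=\kappa$ corresponds to $\mu=\sqrt N/T$. Below a multiple of this value, the estimator pays for all $N$ loadings, as if there were no sparsity. For $sT\ll N\ll sT^2$, the error falls from at least a constant to $o(1)$ while $\mu$ changes by a bounded factor.

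**Corollary 3.1 (Optimal tuning).** Let Assumptions 2.1 and 3.1 hold.

(i) If $\rho+\kappa\le c$, then $\mu=C\sqrt s\,(\rho+\kappa)^{3/2}$ gives $\mathcal R(\mu)\le C(\rho+\kappa)$.

(ii) If Assumption 3.2 holds and $\kappa\ge C\rho$, then $\mathcal R(\mu)\ge c\min(\kappa,1)$ for every $\mu\ge0$.

(iii) If $N\ge CsT^2$, then $\mathcal R(\mu)\ge c$ for every $\mu\ge0$.

(iv) If $\kappa\ge C\rho$, then every $\mu$ with $\pi_{\min}(\hat\Lambda'\hat\Lambda)\ge s/(2b)$ has $\mathcal R(\mu)\ge c\min\big(\sqrt{N/(sT)},1\big)$.

As $s,T\to\infty$, the condition $\kappa\to0$ implies $\rho\to0$. Under Assumption 3.2, some tuning therefore makes $\hat K$ consistent if and only if $N=o(sT^2)$. For $s=N^\beta$ this reads $N^{1-\beta}=o(T^2)$.

Hence $\beta\ge1/2$ is not necessary for consistency. Nor is it sufficient together with $\log N=o(T)$: for $\beta=1/2$ and $T=N^{1/5}$, every tuning fails. Part (iv) shows that, when $\kappa$ dominates $\rho$, loadings of the correct size and a gain from sparsity exclude each other.

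### 3.3 The Squared Penalty

Now replace (1) by
$$\mathcal L(\Lambda,\Phi)+\nu|\Lambda|_1^2, \tag{3}$$
and keep (2). In the calculation of Section 2.3, the effective penalty becomes the ordinary lasso penalty $2\sqrt\nu\,|v|_1$.

**Theorem 3.3 (Convergence rate under the squared penalty).** Let Assumptions 2.1 and 3.1 hold, and let $C\rho\le\sqrt\nu\le c$. Then every global minimizer of (3) satisfies $\mathcal R\le C\sqrt\nu$.

The resulting rate $\rho$ is optimal. This follows from standard arguments, as in Cai, Ma and Wu (2015), which we include to cover our model class.

**Proposition 3.2 (Minimax lower bound).** If $\rho\le1$, then for every estimator $\tilde K$ there is a model satisfying Assumptions 2.1 and 3.1 under which $\mathbb P(\|\tilde K-K_0\|_F\ge cs\rho)\ge1/2$.

Both proofs are in Section S.4. Together with Corollary 3.1, the proposition shows that the optimally tuned SAF estimator has worst-case error of exact order $\rho+\kappa$ whenever $\rho+\kappa\le c$. Table 1 summarizes the comparison.

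**Table 1.** Worst-case relative error for $T\le s^2$, omitting powers of $\log N$.

| Range of $N/s$ | Best tuning of (1) | Best tuning of (3) |
|---|---|---|
| at most $\sqrt T$ | $T^{-1/2}$ | $T^{-1/2}$ |
| between $\sqrt T$ and $T^2$ | $(N/(sT^2))^{1/3}$ | $T^{-1/2}$ |
| much larger than $T^2$ | inconsistent | $T^{-1/2}$ |

If $T\le s^2$ and $\log N\le cT$, the choice $\nu=C\log(eN)/T$ is admissible and requires no knowledge of $s$. Moreover, a minimizer of (3) is $\mu$-stationary for $\mu=2\nu|\Lambda|_1$. Beyond the barrier, criterion (1) thus still has an accurate stationary point when $\rho$ is small, but it ranks an inaccurate point ahead of it.

## 4 Conclusions

In the penalized factor likelihood, the unit variance of the factors holds the scale of the loadings only weakly, and the $l_1$-penalty overrides it once $\mu s$ is large. Re-estimating the factor covariance matrix is therefore an essential part of the SAF estimator. It restores the scale, but leaves an error of order $(N/(sT^2))^{1/3}$ that no tuning avoids in the worst case. The squared penalty removes this error.

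Our analysis assumes Gaussian errors, a known number of factors and a common order of factor strength. It does not cover the thresholding of the residual covariance matrix, or determine which stationary point a given algorithm finds. Factors of unequal strength are a natural next step, because a single $\mu$ then implies different effective thresholds for different factors.

## Supplement: Proofs

### S.1 Preliminary Lemmas

Let $\epsilon=\sqrt{\log(eN/s)/T}$ and $\Xi=UF/T$. Let $\mathcal S$ index the non-zero rows of $\Lambda_0$, and let $P_0$ be the orthogonal projector onto its column space. Define
$$\|Y\|_s=\sqrt s\,\|Y\|_F+|Y|_1 .$$
We repeatedly use
$$\mu=\omega\tau,\qquad \omega^2=\tau s,\qquad \|\Lambda_0\|_s\le Cs,\qquad \|\Lambda_0'Y\|\le C|Y|_1 .$$
In particular, $\tau\ge\rho$ implies $\omega\ge1$. Left multiplication by $\Phi^{\pm1}$ changes $\|Y\|_F$ and $|Y|_1$ by at most a factor $b$.

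**Lemma S.1.** With probability at least $1-\delta$, the following bounds hold for all $Y$ with $N$ rows and at most $2r$ columns:
$$\|F'F/T-I_r\|\le CT^{-1/2}\le1/2, \tag{S.1}$$
$$T^{-1/2}\|U'Y\|_F\le C\big(\|Y\|_F+\epsilon\|Y\|_s\big), \tag{S.2}$$
$$T^{-1/2}\|U'Y\|_F\le C\big(\|Y\|_F+N^{1/4}T^{-1/2}\|Y\|_F^{1/2}|Y|_1^{1/2}\big), \tag{S.3}$$
$$\|\Xi'Y\|_F\le C\epsilon\|Y\|_s,\qquad \|\Xi\|_F^2\asymp N/T. \tag{S.4}$$

**Proof.** Markov's inequality gives (S.1). For $1\le m\le N$, put $L_m=\log(eN/m)$ and
$$\mathcal V_m=\big\{v:(\sqrt T+\sqrt m)\|v\|+\sqrt{L_m}\,|v|_1\le1\big\}.$$
Let $g\sim N(0,I_N)$. Then $g'v\le t|v|_1+\|v\|\,\|(|g|-t)_+\|$ and $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}$. Taking $t=\sqrt{2L_m}$ gives $\mathbb E\sup_{\mathcal V_m}g'v\le\sqrt2$.

We use three standard facts about Gaussian processes (Ledoux and Talagrand, 1991, Chapter 3).

- By Chevet's inequality, a standard Gaussian $N\times T$ matrix $U_0$ satisfies $\mathbb E\sup_{\mathcal V_m}\|U_0'v\|\le\mathbb E\sup_{\mathcal V_m}g'v+\sqrt T\sup_{\mathcal V_m}\|v\|\le3$.
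- By the Sudakov–Fernique inequality, a Gaussian process with smaller increments has a smaller expected supremum. Hence $\mathbb E\sup_{\mathcal V_m}\|U'v\|\le3\sqrt b$.
- A Gaussian supremum with variances at most $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

Here $\sigma^2\le b/(T+m)$. Take $x=\sqrt{2b}$ and sum over $m$. With probability at least $1-e^{-T}$,
$$\|U'v\|\le C\big[(\sqrt T+\sqrt m)\|v\|+\sqrt{L_m}\,|v|_1\big]\qquad\text{for all }v\text{ and }m .$$
The choice $m=s$ gives (S.2) for each column. The choice $m=\lceil|v|_1^2/\|v\|^2\rceil$ gives (S.3) for each column, because $\sqrt m\|v\|\le\sqrt2|v|_1$ and $1\le L_m\le2\sqrt{N/m}$.

Now condition on $F$ satisfying (S.1). Then $\operatorname{vec}(\Xi)$ is centered Gaussian, with covariance eigenvalues in $[1/(2bT),2b/T]$. Thus $\|\Xi\|_F^2$ has mean of order $N/T$ and variance at most $CN/T^2$, and Chebyshev's inequality gives the second part of (S.4).

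Finally, soft-threshold the entries of $\Xi$ at $2\sqrt b\,\epsilon$. By the moment bound above, the result has expected squared Frobenius norm at most $Cs/T$. By Markov's inequality, $\Xi$ is therefore the sum of a matrix with entries at most $C\epsilon$ and a matrix with Frobenius norm at most $C\sqrt{s/T}$. This gives the first part of (S.4). ∎

From now on we work on this event. We fix an arbitrary admissible $\Phi$ and only compare different values of $\Lambda$, so the arguments apply to $\Phi=\hat\Phi$. Write $Q(\Lambda)=\mathcal L(\Lambda,\Phi)-\log\det\Phi$ and $\|Y\|_\Phi^2=\operatorname{tr}(Y'\Phi^{-1}Y)/T$, and define
$$M=\Lambda'\Phi^{-1}\Lambda,\qquad V=(I_r+M)^{-1},\qquad G=X'\Phi^{-1}\Lambda V,$$
$$\Omega=V+G'G/T,\qquad \Pi=\Lambda M^+\Lambda'\Phi^{-1}.$$
The matrix $\Pi$ is the orthogonal projector onto the column space of $\Lambda$ for the inner product given by $\Phi^{-1}$. Thus $\|\Pi\|\le b$ and $K=\Pi S_x\Pi'$.

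**Lemma S.2.** We have
$$Q(\Lambda)=\min_W\big\{\|X-\Lambda W'\|_\Phi^2+\|W\|_F^2/T\big\}-\log\det V, \tag{S.5}$$
with the minimum at $W=G$, and
$$Q(\Lambda)=\|(I-\Pi)X\|_\Phi^2+\operatorname{tr}[K(\Lambda\Lambda'+\Phi)^{-1}]-\log\det V. \tag{S.6}$$
If $\Lambda$ is $\mu$-stationary, then for some $Z\in\partial|\Lambda|_1$,
$$XG/T-\Lambda\Omega=\tfrac\mu2\Phi Z,\qquad \operatorname{tr}\Omega=r+\tfrac\mu2|\Lambda|_1. \tag{S.7}$$

**Proof.** Identity (S.5) is the ridge regression formula combined with $\det(\Lambda\Lambda'+\Phi)=\det\Phi/\det V$. Identity (S.6) follows by splitting $X=(I-\Pi)X+\Pi X$ in (S.5).

Differentiating (S.5) gives $\nabla Q=2\Phi^{-1}(\Lambda\Omega-XG/T)$, which proves the first part of (S.7). Multiply that equation by $\Lambda'\Phi^{-1}$. The left side becomes $(I+M)(\Omega-V)-M\Omega=\Omega-I$. Taking traces gives the second part. ∎

For $0<w^2\le Cs$, inserting $W=wF$ in (S.5) gives the comparison bound
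$$Q(\Lambda_0/w)\le\|U\|_\Phi^2+Cw^2+r\log(Cs/w^2). \tag{S.8}$$

**Lemma S.3.** Suppose that $\mathcal R\le c$. Then $\Lambda$ and $K$ have rank $r$, the non-zero eigenvalues of $K$ are of order $s$, and $\|(I-\Pi)\Lambda_0\|_F\le C\mathcal R\sqrt s$. Every $v$ in the column space of $\Lambda$ satisfies
$$\|(I-P_0)v\|\le C\mathcal R\|v\|,\qquad |v|_1\ge c\sqrt s\,\|v\|.$$
Moreover,
$$Q(\Lambda)\ge\|(I-\Pi)X\|_\Phi^2+cs\operatorname{tr}V-\log\det V. \tag{S.9}$$

**Proof.** Weyl's inequality gives the claims on ranks and eigenvalues. Since $(I-\Pi)K=0$,
$$(I-\Pi)\Lambda_0=(I-\Pi)(K_0-K)\Lambda_0(\Lambda_0'\Lambda_0)^{-1},$$
which gives the next claim.

We can write $v=Ky$ with $\|y\|\le C\|v\|/s$. Then $(I-P_0)v=(I-P_0)(K-K_0)y$ has norm at most $C\mathcal R\|v\|$. Consequently,
$$\|v\|/2\le\|P_0v\|\le C\|\Lambda_0'v\|/\sqrt s\le C|v|_1/\sqrt s .$$
Finally, $K\succeq cs\,\Lambda M^{-1}\Lambda'$ and $\Lambda'(\Lambda\Lambda'+\Phi)^{-1}\Lambda=MV$, so (S.6) implies (S.9). ∎

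**Lemma S.4.** Suppose that $\rho\le1$, $\mu|\Lambda|_1\le C_0\omega^2$ and $\|V\|\le C_0\tau$. Then $G=FA+G_u$, where $\|A\|\le C\omega$ and $\|G_u\|_F\le C\omega\sqrt{\rho T}$. In particular, $\|G\|\le C\omega\sqrt T$. Moreover, for all $Y\in\mathbb R^{N\times r}$,
$$|\langle UG/T,Y\rangle|\le C\omega\rho\|Y\|_s .$$
The constants may depend on $C_0$.

**Proof.** Take $A=\Lambda_0'\Phi^{-1}\Lambda V$ and $G_u=U'\Phi^{-1}\Lambda V$. Since $VMV\preceq V$, we have $\|\Lambda V\|_F\le C\sqrt\tau$, so $\|A\|\le C\sqrt{s\tau}=C\omega$. Also $|\Lambda V|_1\le C\tau\omega^2/\mu=C\omega$, so $\|\Lambda V\|_s\le C\omega$.

By (S.2), $T^{-1/2}\|U'Y\|_F\le C\sqrt\rho\,\|Y\|_s$ for all $Y$. This bounds $G_u$. The last claim follows from the same inequality, from (S.4), and from
$$\langle UG/T,Y\rangle=\langle A,\Xi'Y\rangle+\langle G_u,U'Y\rangle/T .\qquad∎$$

### S.2 The Factor Loadings Estimator

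We first locate the global minimizers, treating both penalties together.

**Lemma S.5.** Let $1/s\le\theta\le c$ and $w^2=\theta s$. Let $\Lambda$ minimize $Q+p$, where either

(a) $p(\Lambda)=\mu|\Lambda|_1$ and $\theta=\tau\ge C\kappa$, or

(b) $p(\Lambda)=\theta^2|\Lambda|_1^2$ and $\theta\ge C\rho$.

Then $\|G\|_F^2/T+p(\Lambda)\le Cw^2$ and $\sigma_r(\Lambda_0'\Lambda G')\ge cs\sqrt T$.

**Proof.** Put $\Delta=\Lambda G'-\Lambda_0F'$, $d=\|\Delta\|_F/\sqrt T$, $g=\|G\|_F/\sqrt T$ and $p=p(\Lambda)$. In both cases, $p(\Lambda_0/w)\le Cw^2$. Comparing $\Lambda$ with $\Lambda_0/w$ through (S.5) and (S.8) gives
$$d^2/b+g^2+p\le\xi+Cw^2+r\log(Cs/w^2)+\log\det V, \tag{S.10}$$
where $\xi=2\langle U,\Phi^{-1}\Delta\rangle/T$.

Let the at most $2r$ columns of $O$ be an orthonormal basis of the row space of $\Delta$, and put $Y=\Delta O/\sqrt T$. Then
$$\|Y\|_F=d,\qquad |Y|_1\le C(g|\Lambda|_1+s),\qquad \xi\le CT^{-1/2}\|U'\Phi^{-1}Y\|_F .$$

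In case (a), (S.3) and Young's inequality give
$$\xi\le\frac{d^2}{2b}+C+C\Big(\frac{\sqrt N}T|Y|_1\Big)^{2/3}\le\frac{d^2}{2b}+C+C\frac\kappa\tau(g^2+p+w^2).$$
The second step uses $(\sqrt N/T)^{2/3}=(\kappa/\tau)\mu^{2/3}$ and $(gp)^{2/3}\le g^2+p$.

In case (b), (S.2) and $\theta g|\Lambda|_1=g\sqrt p\le g^2+p$ give
$$\xi\le\frac{d^2}{2b}+C(1+\epsilon^2s)+C\frac\epsilon\theta(g^2+p+w^2).$$

The relevant ratio, $\kappa/\tau$ or $\epsilon/\theta$, is small. Further, $w\ge1$, and $\epsilon^2s\le w^2$ in case (b). So (S.10) becomes
$$c(d^2+g^2+p)\le Cw^2+r\log(Cs/w^2)+\log\det V. \tag{S.11}$$
Since $\log\det V\le0$, we obtain $d^2\le C(\theta s+\log s)$, which is a small multiple of $s$. Hence
$$\sigma_r(\Lambda_0'\Lambda G')\ge\sigma_r(\Lambda_0'\Lambda_0F')-\|\Lambda_0\|\sqrt T\,d\ge cs\sqrt T .$$
This implies $\sigma_r(\Lambda)\ge c\sqrt s/g$, and thus $\log\det V\le r\log(Cg^2/s)$. The two logarithms in (S.11) therefore sum to at most $r\log(Cg^2)$. Up to an additive constant, this is absorbed by the left side, so $g^2+p\le Cw^2$. ∎

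**Lemma S.6.** Let $\Lambda$ be $\mu$-stationary, with $\mu|\Lambda|_1\le C_0\omega^2$ and $\sigma_r(\Lambda_0'\Lambda G')\ge s\sqrt T/C_0$. If $C\rho\le\tau\le c$, then the conclusions of Theorem 3.1(i) hold for $\Lambda$. Moreover, $\|E\|_s\le C\tau s$ and $\mathcal R\le C\tau$. The constants may depend on $C_0$.

**Proof.** *Step 1: the scale.* By (S.7), $\operatorname{tr}\Omega\le C\omega^2$, so $\|G\|\le C\omega\sqrt T$. Also $\|\Lambda_0'\Lambda\|\le C|\Lambda|_1\le Cs/\omega$. The assumed lower bound on $\sigma_r(\Lambda_0'\Lambda G')$ now gives
$$\sigma_r(G)\ge c\omega\sqrt T,\qquad \sigma_r(\Lambda)\ge c\sqrt s/\omega .$$
Hence the eigenvalues of $\Omega$ are of order $\omega^2$, and $\|V\|\le C\tau$.

Lemma S.4 applies. As $\rho$ is small, the singular values of $A$ are of order $\omega$, and so are those of $F'G/T=(F'F/T)A+F'G_u/T$. Therefore
$$H=(F'G/T)\,\Omega^{-1}$$
has singular values of order $1/\omega$.

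*Step 2: the loadings.* Put $D=\Lambda-\Lambda_0H$. By (S.7), $D\Omega=UG/T-\frac\mu2\Phi Z$. Since $D=\Lambda$ on the rows outside $\mathcal S$,
$$\langle Z,D\rangle\ge|D|_1-2\sqrt{rs}\,\|D\|_F .$$
Taking the inner product with $\Phi^{-1}D$ and using Lemma S.4 yields
$$c\omega^2\|D\|_F^2+\tfrac\mu2|D|_1\le C\omega\rho\|D\|_s+C\mu\sqrt s\,\|D\|_F .$$
Because $\rho/\tau$ is small, $C\omega\rho\le\mu/4$. It follows that $\|D\|_F\le C\tau\sqrt s/\omega$ and $|D|_1\le C\sqrt s\,\|D\|_F$. Thus $E=DH^{-1}$ satisfies $\|E\|_s\le C\tau s$.

*Step 3: the factors.* Put $B=\Lambda_0+E$, $M_B=B'\Phi^{-1}B$ and $\Gamma=\Phi^{-1}BM_B^{-1}$. The eigenvalues of $M_B$ are of order $s$, so $\|\Gamma\|_s\le C$. Since $\Lambda=BH$ and $B'\Gamma=I$,
$$\hat FH'=X'\Gamma=F(I-E'\Gamma)+U'\Gamma .$$
By Step 2, (S.2) and (S.4),
$$\|E'\Gamma\|\le C\tau,\qquad \|U'\Gamma\|_F^2/T\le C(1/s+\epsilon^2),\qquad \|F'U'\Gamma\|/T\le C\epsilon .$$
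Together with (S.1), these give the stated bounds for $\hat FH'$ and for $S_B=HS_{\hat F}H'$. Finally, $K=BS_BB'$, so $\|K-K_0\|_F\le C\tau s$. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemmas S.5(a) and S.6.

(ii) Keep $B$, $M_B$ and $S_B$ from Step 3 fixed. For invertible $H_*$ and $\Psi=H_*H_*'$, the Woodbury identity gives
$$Q(BH_*)=q+\log\det(\Psi+M_B^{-1})+\operatorname{tr}\big[S_B(\Psi+M_B^{-1})^{-1}\big],$$
where $q$ does not depend on $H_*$.

Suppose that the singular values of $H_*$ are of order $1/\omega$. Then $M_B^{-1}\preceq C\tau\Psi$ and $\mu|EH_*|_1\le C\tau\omega^2$. Since $\|S_B-I\|\le C\tau$,
$$\big|Q(BH_*)+\mu|BH_*|_1-q-\mathcal J(H_*)\big|\le C\tau\omega^2. \tag{S.12}$$
As $\hat\Lambda=BH$ is a global minimizer, it remains to show that $\mathcal J$ has a minimizer with singular values of this order.

For invertible $H_1$, we have $|\Lambda_0H_1|_1\ge c\|\Lambda_0'\Lambda_0H_1\|\ge cs\|H_1\|$. Using also $\log x\le x/2$ and $\omega\ge1$,
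$$\mathcal J(H_1/\omega)+2r\log\omega\ge\omega^2\big(\tfrac12\|H_1^{-1}\|_F^2+c\|H_1\|\big).$$
At $H_1=I$, the left side is at most $C\omega^2$. So the minimum is attained at a point with $\|H_1\|+\|H_1^{-1}\|\le C$, and (S.12) proves (ii).

(iii) Let $h_k$ be the $k$-th row of $H$, and put $t_k=[(HH')^{-1}]_{kk}^{-1/2}$. Then $t_k\le\|h_k\|\le|h_k|_1$. Moreover, $|\Lambda_0H|_1=\sum_ka_k|h_k|_1$ and $a_k\asymp s$. With $j_k(t)=2\log t+t^{-2}+\mu a_kt$, Hadamard's inequality gives
$$\mathcal J(H)\ge\sum_kj_k(t_k)+\mu\sum_ka_k(|h_k|_1-t_k).$$
The function $j_k$ is minimized at $d_k\asymp1/\omega$. Its second derivative with respect to $\log t$ is $4t^{-2}+\mu a_kt\ge c\omega^2$. Since $\mathcal J(\operatorname{diag}(d_k))=\sum_kj_k(d_k)$, part (ii) yields
$$|\log(t_k/d_k)|\le C\sqrt\tau,\qquad |h_k|_1-t_k\le C\tau/\omega .$$
Further, $\|h_k\|_\infty\ge t_k^2/|h_k|_1\ge|h_k|_1-C\tau/\omega$. Each $h_k$ is therefore within $C\sqrt\tau/\omega$ of $d_k$ times a signed unit coordinate vector. The coordinates are distinct because $\sigma_r(H)\ge c/\omega$. ∎

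**Proof of Proposition 3.1.** Let $m_1\ge\dots\ge m_r>0$ be the eigenvalues of $M$. Lemma S.3 gives $|\Lambda|_1\ge c\sqrt{sm_1}$ and $\|K\|\le Cs$. By (S.7) and $\operatorname{tr}V\le r$,
$$\frac\mu2|\Lambda|_1\le\frac{\|G\|_F^2}T=\operatorname{tr}(V\Lambda'\Phi^{-1}K\Phi^{-1}\Lambda V)\le Cs\sum_j\frac{m_j}{(1+m_j)^2}\le\frac{Cs\sqrt{m_1}}{(1+m_r)^{3/2}} .$$
Hence $\tau^{3/2}=\mu/\sqrt s\le C(1+m_r)^{-3/2}$. The claim follows because $m_r\ge\pi_{\min}(\Lambda'\Lambda)/b$. ∎

### S.3 The Covariance Matrix of the Common Component

**Proof of Theorem 3.2.** Part (i) follows from Lemmas S.5(a) and S.6. In the remaining parts we write $\Lambda=\hat\Lambda$.

(ii) Suppose that $\tau\ge C_1\rho$ and $\mathcal R\le c_1\min(\tau,1)$. We derive a contradiction for large $C_1$ and small $c_1$. The other constants do not depend on these two. Proposition 3.1 gives $\tau\le C$, and hence $\rho\le1$.

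We first verify the hypotheses of Lemma S.4. By (S.1) and (S.4),
$$\|(I-\Pi)X\|_\Phi^2-\|U\|_\Phi^2=\operatorname{tr}\Big[\Phi^{-1}\Big(\Lambda_0\frac{F'F}T\Lambda_0'-K\Big)\Big]+2\langle\Lambda_0,\Phi^{-1}\Xi\rangle\ge-Cs(\mathcal R+\epsilon)\ge-C\omega^2 .$$
Here we used that the matrix in the trace has rank at most $2r$. Put $x=s\operatorname{tr}V$, so that $\log\det V\le r\log(x/s)$. Comparing $\Lambda$ with $\Lambda_0/\omega$ through (S.8) and (S.9) gives
$$cx+\mu|\Lambda|_1\le C\omega^2+r\log(Cx/\omega^2).$$
Since $\omega\ge1$, this implies $x+\mu|\Lambda|_1\le C\omega^2$. In particular, $\|V\|\le C\tau$.

Lemma S.4, applied to matrices $Y$ supported on $\mathcal S$, now gives
$$\|(UG/T)_{\mathcal S}\|_F\le C\omega\rho\sqrt s,$$
where the subscript selects rows. Next, $\Lambda G'=\Lambda V\Lambda'\Phi^{-1}\Pi X$, so $\|\Lambda G'\|\le C\|\Pi X\|\le C\sqrt{sT}$. Therefore
$$\|\Lambda\Omega\|_F\le\|\Lambda V\|_F+\|\Lambda G'\|\,\|G\|_F/T\le C\omega\sqrt s .$$
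By Lemma S.3, $\|(I-P_0)\Lambda\Omega\|_F\le C\mathcal R\omega\sqrt s$.

Rewrite (S.7) as
$$\Phi Z=\frac2\mu\big(\Lambda_0F'G/T-P_0\Lambda\Omega\big)+\frac2\mu\big(UG/T-(I-P_0)\Lambda\Omega\big).$$
The first term equals $\Lambda_0A_*$ for some $r\times r$ matrix $A_*$. Thus
$$\|(\Phi Z-\Lambda_0A_*)_{\mathcal S}\|_F\le C\sqrt s\,(\rho+\mathcal R)/\tau\le C\sqrt s\,(C_1^{-1}+c_1). \tag{S.13}$$

Consider the at least $as$ rows that Assumption 3.2 provides for $A_*$. If such a row of $\Lambda$ vanishes, so does the corresponding row of $K$, while that row of $K_0$ has squared norm at least $a^2s/b$. This can happen for at most $b\mathcal R^2s/a^2\le as/2$ rows.

In each of the remaining rows, $Z$ has maximum norm one, so $\Phi Z$ has maximum norm in $[1/b,b]$. That row of $\Phi Z-\Lambda_0A_*$ therefore has norm at least $1/(2b)$. The left side of (S.13) is thus at least $\sqrt{as/2}/(2b)$, which is a contradiction.

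(iii) Put $n=N/T$. The hypotheses say that $n$ and $N/(s\sqrt T)$ are large and that $\mu\le c_1\sqrt N/T$ with $c_1$ small. We may assume $\mathcal R\le c$, so that Lemma S.3 applies.

We compare $\Lambda$ with a multiple of the dense matrix $B=\Lambda_0+\Xi$. By (S.1) and (S.4), there is $c_2>0$ with
$$\|X-BF'\|_\Phi^2\le\|U\|_\Phi^2-\tfrac12\operatorname{tr}(\Xi'\Phi^{-1}\Xi)\le\|U\|_\Phi^2-c_2n .$$
Moreover, $|B|_1\le C(s+\sqrt{Nn})\le CN/\sqrt T$.

Choose $w^2=c_2n/(6r)$, so that $w^2\|F\|_F^2/T\le c_2n/4$. Then $\mu|B|_1/w\le Cc_1n\le c_2n/4$ and $\|B/w\|^2\le Cs$. Inserting $W=wF$ in (S.5) gives
$$Q(B/w)+\mu|B/w|_1\le\|U\|_\Phi^2-c_2n/2+r\log(Cs).$$
On the other hand, minimizing (S.9) over $V$ gives $Q(\Lambda)\ge\|(I-\Pi)X\|_\Phi^2+r\log(cs)$. Since $\Lambda$ is a global minimizer,
$$c_2n/2-C\le\|U\|_\Phi^2-\|(I-\Pi)X\|_\Phi^2\le\|\Pi U\|_\Phi^2-2\langle(I-\Pi)\Lambda_0,\Phi^{-1}\Xi\rangle. \tag{S.14}$$
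By Lemma S.3 and (S.4), the inner product is at most $C\mathcal R\sqrt{sn}$ in absolute value.

To bound the other term, let $O=\Lambda M^{-1/2}$. Then $\|O\|\le\sqrt b$ and $\|\Pi U\|_\Phi^2=\|U'\Phi^{-1}O\|_F^2/T$. The matrix $P_0O$ is supported on $\mathcal S$, and we apply (S.2) to it. The matrix $(I-P_0)O$ has Frobenius norm at most $C\mathcal R$, and we apply (S.3) to it with $|Y|_1\le C\sqrt N\|Y\|_F$. The result is
$$\|\Pi U\|_\Phi^2\le C(1+\epsilon^2s+\mathcal R^2n).$$
Both $1/n$ and $\epsilon^2s/n\le2\sqrt{s/N}$ are small. So (S.14) yields $cn\le\mathcal R^2n+\mathcal R\sqrt{sn}$, and hence $\mathcal R\ge c\min(1,\sqrt{n/s})$. ∎

**Proof of Corollary 3.1.** Part (i) is Theorem 3.2(i).

Suppose that $\kappa\ge C\rho$. Since $N=sT^2\kappa^3$ and $\rho^3\ge\max\big(T^{-3/2},1/(sT)\big)$, the condition on $N$ in Theorem 3.2(iii) holds. Also $\sqrt{N/(sT)}=\sqrt{T\kappa^3}\ge\kappa$. Part (ii) now follows from Theorem 3.2(iii) when $\tau\le c\kappa$, and from Theorem 3.2(ii) otherwise.

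For part (iii), Theorem 3.2(iii) again covers $\tau\le c\kappa$. Otherwise $\tau$ exceeds the constant in Proposition 3.1, so $\mathcal R\ge c$.

For part (iv), we may assume $\mathcal R\le c$. Proposition 3.1 then gives $\tau\le C/s\le c\kappa$, and Theorem 3.2(iii) applies. ∎

### S.4 The Squared Penalty

**Proof of Theorem 3.3.** Apply Lemma S.5(b) with $\theta=\sqrt\nu$ and $w^2=\theta s$. It gives $|\Lambda|_1\le Cw/\theta=Cs/w$ and
$$|\Lambda|_1\ge c\|\Lambda_0'\Lambda\|\ge cs\sqrt T/\|G\|\ge cs/w .$$
The first-order condition for (3) says that $\Lambda$ is $\mu$-stationary for $\mu=2\nu|\Lambda|_1\asymp w^3/s$. For this $\mu$, we have $\omega\asymp w$, $\tau\asymp\theta$ and $\mu|\Lambda|_1\le C\omega^2$. Lemma S.6 therefore gives $\mathcal R\le C\sqrt\nu$. ∎

**Proof of Proposition 3.2.** Take i.i.d. standard Gaussian factors and errors that are independent over time. Let the columns of $\Lambda_*$ be the indicators of $r$ disjoint sets of size $k=\lfloor s/(2r)\rfloor$.

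The pairs of loadings and error covariance matrices
$$\big(\sqrt{1+1/s}\,\Lambda_*,\ I\big)\qquad\text{and}\qquad\big(\Lambda_*,\ I+\Lambda_*\Lambda_*'/s\big)$$
generate the same distribution of $X$. Their matrices $K_0$ differ by at least $k/s\ge c$ in Frobenius norm. This proves the claim with $1/s$ in place of $\rho$.

Next, let $m=\lfloor s/8\rfloor$. By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are at least $\exp(cs\log(eN/s))$ binary vectors $z$ on the remaining $N-rk$ coordinates, each with $m$ ones, whose pairwise Hamming distances are at least $m/2$. Add $c_1\epsilon z$ to the first column of $\Lambda_*$, and take the error covariance matrix $I$. These models satisfy both assumptions.

Any two of the resulting matrices $K_0$ differ by at least $c_1\epsilon\sqrt{km/2}$ in Frobenius norm. Revealing $F$ can only increase the Kullback–Leibler divergence, so the pairwise divergences are at most $Tc_1^2\epsilon^2m\le c_1^2s\log(eN/s)$. For small $c_1$, Fano's inequality proves the claim with $\epsilon$ in place of $\rho$. Since $\rho\le2\max(\epsilon,1/s)$, the proof is complete. ∎
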